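# THREE POINTS ARE SAFE, FOUR ARE NOT: INFORMED WARM STARTS IN BAYESIAN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian optimization increasingly lets a knowledgeable advisor, such as a large language model, choose its first evaluations. The advisor supplies only locations and every value is measured honestly, so a bad suggestion appears to waste one evaluation at worst. We ask how many locations can be delegated safely and determine the exact number. Consider noise-free GP-LCB with random candidate pools, a vanishing random tie-break, and a correctly specified Matérn prior of smoothness $\nu>1$ in dimension $d\ge2$. With at most $\lceil\nu\rceil$ delegated points, Bayesian regret is sublinear uniformly over all advisors, including those who know the objective and use unlimited precision. With one more point, an advisor can make the search ignore the objective for any prescribed number of rounds. For the Matérn-5/2 kernel, three points are therefore safe and four are not. The failure survives every confidence schedule, additional uniform initial points, and CaliBO's calibration layer supplied with exact predictions. We also show that tight clusters are the only obstruction: any fixed number of delegated points is safe if it passes a spacing test.

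## 1 INTRODUCTION

Large language models (LLMs) now supply Bayesian optimization (BO) with initial designs, candidates and predictions (Liu et al., 2024). CaliBO (Anonymous, 2026) controls the last of these channels. It converts the advisor's predictions into a clipped correction of the Gaussian process (GP) mean and charges the clipping budget to its regret bound. Its warm start is less guarded. The advisor places about 70% of the first $d+1$ evaluations, and the analysis charges a constant for each.

That accounting rests on the usual GP confidence event. CaliBO's Assumption 2 derives the event for an uninformative advisor and postulates it for an informative one. When the locations depend on the objective, however, the computed posterior is no longer the conditional law of the objective. This leaves a question: *how many initial evaluations can an informed advisor place without compromising the rest of the search?*

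Known attacks on BO and bandits alter or fabricate observed values, and known lower bounds for adaptive designs use a growing number of evaluations (Table 1). Neither tells us whether a fixed handful of honest evaluations can do lasting harm.

Table 1: What an adversary controls in the closest results.

| Work | Control | Amount | Conclusion |
|---|---|---|---|
| Han & Scarlett (2022) | Observed values | Corruption budget | Search steered to a target region |
| Ezzerg et al. (2025) | Observed values | One unbounded corruption | Linear regret |
| Zeng et al. (2026) | Fabricated warm-start records | Grows with the horizon | Target arm forced |
| Hu & Simchi-Levi (2026) | Locations, for a purpose-built kernel | All evaluations | Wider confidence intervals |
| **This paper** | **Locations, for Matérn kernels** | **$\lceil\nu\rceil+1$ evaluations** | **Linear regret, impossible with fewer** |

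We show that it can, and that the size of the handful depends only on the smoothness of the kernel. We make three contributions.

- **An exact threshold.** Worst-case Bayesian regret is sublinear with at most $\lceil\nu\rceil$ delegated points. With one more it is at least that of random search, in every dimension $d\ge2$ and at every horizon.
- **Failure of the usual safeguards.** Wider intervals, uniform initial points and calibrated exact predictions do not prevent the harm. For Matérn-5/2, a four-point warm start and one proposal per round can hold the search near the *worst* value of the objective, although every pool contains the best point.
- **A safeguard that works.** Any fixed number of delegated points is harmless if no $\lceil\nu\rceil+1$ of them are close together. This holds with CaliBO's own confidence schedule and without rounding the locations.

## 2 RELATED WORK

**Advice and attacks.** πBO (Hvarfner et al., 2022), HapBO (Giroux et al., 2026) and CaliBO bound the cost of misleading advice that enters the acquisition function. We study advice that enters the design. The attacks in Table 1 and the corruption model of Bogunovic et al. (2020) involve false values. In those models our advisor spends no corruption budget.

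**Selected designs.** Geostatistics has long recognized that sampling locations which depend on the field bias prediction (Diggle et al., 2010). Lattimore (2023) and Hu & Simchi-Levi (2026) force wide confidence intervals by offsetting one coordinate according to past observation noise. Our construction is a relative of theirs, with the roughness of the sample path in the role of noise. That roughness offers unboundedly rare events to select from, so finitely many points suffice. Their question concerns objectives in the reproducing kernel Hilbert space (RKHS), and we do not address it. Stein (2011) studies Matérn prediction from shrinking configurations chosen independently of the field.

**Tools.** The positive result uses Kergin interpolation (Kergin, 1980; Micchelli, 1980), a description-length union bound (Dwork et al., 2015), and stabilization by random perturbation (Kalai & Vempala, 2005). Deriving consistency from the variance left in unvisited balls follows Vazquez & Bect (2010). Description length alone is insufficient here, since one real coordinate already has unlimited length.

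## 3 METHOD

### 3.1 Problem Setting

Let $\mathcal X=[0,1]^d$ with $d\ge2$. The objective is $f\sim\mathrm{GP}(0,k)$, where $k$ is a known isotropic Matérn kernel with unit variance and smoothness $\nu>1$. Put
$$p=\lceil\nu\rceil .$$
Evaluations are noise-free, except in Remark 6. After $t$ evaluations, $\mu_t$ and $\sigma_t$ are given by the ordinary posterior formulas.

An *advisor* chooses a design $S$ of $n$ distinct points as a measurable function of $f$ and private randomness. It may know the horizon $T$. The warm start consists of $S$ and $n_0-n\ge0$ uniform points.

In round $t>n_0$ the learner draws a pool $\mathcal C_t$ of $10d+\lceil0.1t^2\rceil$ independent uniform points. This is CaliBO's pool with uninformative proposals. With $\mathrm{LCB}_t=\mu_{t-1}-\sqrt{\beta_t}\,\sigma_{t-1}$, it selects
$$x_t=\arg\min_{x\in\mathcal C_t}\ \mathrm{LCB}_t(x)+q_{t-1}(x)+\zeta_t(x).\tag{1}$$
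The tie-breaks $\zeta_t(x)$ are independent and uniform on $[0,t^{-\kappa}]$, for any fixed $\kappa>0$. They are our addition, and only the positive results need them. The learner's randomness is independent of $(f,S)$. Unless stated otherwise, the schedule is CaliBO's, which follows Srinivas et al. (2010):
$$\beta_t=\max\Big\{1,\ 2\log\frac{|\mathcal C_t|\pi^2t^2}{6\delta}\Big\}\asymp\log t .$$

**Mean correction.** Let $\Delta_{t-1}$ be the advisor's prediction minus $\mu_{t-1}$. Each of the $m$ earlier acquisition rounds gives a record $a_s=\Delta_{s-1}(x_s)$, $r_s=f(x_s)-\mu_{s-1}(x_s)$. CaliBO sets
$$\hat\theta=\frac m{m+4}\frac{\sum a_sr_s}{\sum a_s^2},\qquad c_{t-1}=2\Big(\frac1m\sum(r_s-\hat\theta a_s)^2\Big)^{1/2},\qquad q_{t-1}=\mathrm{clip}(\hat\theta\Delta_{t-1},\pm c_{t-1}),\tag{2}$$
with $q_{t-1}=0$ if $m<5$ or $\sum a_s^2\le10^{-12}$. Predictions are *silent* if they equal $\mu_{t-1}$, so that $q=0$, and *exact* if they equal $f$.

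Regret is $R_T=\sum_{t=n_0+1}^T(f(x_t)-\min f)$. Random search has expected regret $\mathbb E[-\min f]>0$ per round.

### 3.2 A False Derivative From True Values

Take $\nu=5/2$ and the four points $y+he_1$, $y+\ell e_2$, $y+2\ell e_2$, $y+3\ell e_2$. Their values determine
$$\frac{f(y+he_1)-3f(y+\ell e_2)+3f(y+2\ell e_2)-f(y+3\ell e_2)}h=\frac{f(y+he_1)-f(y)}h+\frac{D_yf}h ,$$
where $D_yf$ is a third difference along $e_2$.

The path has no third derivative, so for small $\ell$ these differences are nearly independent at distinct sites. The advisor can therefore find a site where $D_yf$ is $M$ standard deviations above zero, for any $M$. It then takes $h$ to be $\sqrt M$ standard deviations.

The GP treats the last term as an error of size $M^{-1/2}$, but its actual size is $M^{1/2}$. The posterior thus becomes almost certain that $\partial_1f(y)$ is enormous. The resulting trend extends over the whole domain and outweighs every later observation.

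### 3.3 A Spacing Test

Call a design *$\rho$-spread* if every subset of $p+1$ points has diameter at least $\rho>0$. The condition can be checked before any evaluation. It allows $p$ points to be arbitrarily close, and every design with at most $p$ points satisfies it.

## 4 THEORY

Proofs are in Appendix A.

**How many points can be delegated.** Let $\mathcal R_T(n)$ be the supremum of $\mathbb E R_T$ over advisors with $n$ points and silent predictions.

**Theorem 1 (Exact threshold).** *If $n\le\lceil\nu\rceil$, then $\mathcal R_T(n)=o(T)$. If $n\ge\lceil\nu\rceil+1$, then for every $T>n_0$,*
$$\mathcal R_T(n)\ \ge\ (T-n_0)\,\mathbb E[-\min f].$$

Each half follows from a stronger statement.

**What one extra point can do.**

**Theorem 2 (The search ignores the objective).** *Let $n\ge p+1$, let $(\beta_t)$ be any deterministic schedule, and let predictions be either silent or exact. For every $T$ and $\epsilon>0$ there are an advisor and a random sequence $(\bar x_t)$, independent of $f$, such that*
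$$\mathbb P\big(x_t=\bar x_t\text{ for all }n_0<t\le T\big)\ge1-\epsilon .$$

With exact predictions, the calibration correctly concludes that the advisor deserves trust. Shrinkage nevertheless leaves at least a fraction $4/(m+4)$ of the false trend in place, which is enough to decide the ranking. One proposal per round gives the advisor more control.

**Theorem 3 (The search stays near the worst value).** *Let $\nu=5/2$ and $n=n_0=4$. Add to every pool a minimizer of $f$ and one point proposed by the advisor. For every schedule, $T$ and $\epsilon>0$, there is an advisor such that, whatever the predictions, with probability at least $1-\epsilon$ all $T$ evaluated points are distinct and satisfy $f(x)\ge\max f-\epsilon$.*

**What a spread design cannot do.**

**Theorem 4 (Spread designs are harmless).** *Fix $n$, $n_0$ and $\rho>0$, and let predictions be silent. Then $\sup\mathbb ER_T=o(T)$, where the supremum is over all advisors whose designs are $\rho$-spread.*

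The same arguments settle the confidence assumption for this channel.

**Corollary 5 (The confidence event).** *Let predictions be silent, and let $\mathcal E$ be the event that $|f(x)-\mu_{t-1}(x)|\le\sqrt{\beta_t}\,\sigma_{t-1}(x)$ for all $t>n_0$ and $x\in\mathcal C_t$.*

*(i) Some schedule $\beta_t=O(\log(t/\delta))$ gives $\mathbb P(\mathcal E)\ge1-\delta$ for every advisor with $\rho$-spread designs. If $n\le p$, this covers every advisor.*

*(ii) If $n\ge p+1$, then for every schedule the infimum of $\mathbb P(\mathcal E)$ over advisors is zero.*

**Remark 6 (Noise).** Theorems 2 and 3 also hold with Gaussian observation noise of sufficiently small known variance, depending on $T$, $\epsilon$ and the schedule. They hold at any fixed known variance if each delegated evaluation averages sufficiently many replicates. The replicates are not counted in $T$.

## 5 DISCUSSION AND LIMITATIONS

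**Why the threshold is where it is.** A cluster of $p$ points can probe derivatives of order at most $p-1$. The sample path has those derivatives, and they are bounded on $\mathcal X$. A cluster of $p+1$ points can probe a derivative that the path lacks. A second dimension then lets the advisor pass that unbounded quantity off as an ordinary slope.

**Limitations.** The harmful advisor knows the objective at very fine scales and places its points extremely close together. We do not claim that an LLM does this, and we ran no experiments. Like CaliBO's analysis, ours fixes the kernel. The deployed method refits hyperparameters and adds a numerical nugget, and our theorems do not cover it. CaliBO's regret theorem is conditional on the confidence event and is not contradicted.

The positive results assume noise-free evaluations, silent predictions, uniform pools and the tie-break in (1). Theorem 4 gives no explicit rate. We do not treat $d=1$ or $\nu\le1$.

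## 6 CONCLUSION

An informed advisor can safely place exactly $\lceil\nu\rceil$ unrestricted initial evaluations. With one more, it can disconnect the search from the objective for as long as it chooses, using only true values. Checking the spacing of the warm start removes this possibility.

## A THEORETICAL ANALYSIS

### A.1 Preliminaries

Let $H$ be the RKHS of $k$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. For a finite combination $L$ of point evaluations, $\|L\|_*$ is the standard deviation of $Lf$. Fix $\alpha\in(0,\nu-p+1)$ and let $\mathcal B=C^{p-1,\alpha}(\mathcal X)$. Note that $p\ge2$. Positive constants $c,C$ may change from line to line and depend on $d,k,n_0,\rho,\kappa$, but never on the advisor.

We use three standard facts.

**(F1)** The spectral density of $k$ is comparable to $(1+|\omega|^2)^{-\nu-d/2}$, so $H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm (Wendland, 2005). Hence $\|u\|_{\mathcal B}\le C\|u\|_H$. For $r\le1$ there is a smooth bump supported in the open ball $B(x,r)$, equal to one at $x$, with $H$-norm at most $Cr^{-\nu}$. The kernel is real-analytic off the diagonal.

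**(F2)** Almost surely $f\in\mathcal B$ (Da Costa et al., 2023). By Fernique's theorem, $\mathbb E\exp(c\|f\|_{\mathcal B}^2)<\infty$.

**(F3)** Let $(L_j)$ be any basis of the span of the observed evaluation functionals, with Gram matrix $\Gamma$ and representers $\mathbf k(x)=(L_jk(x,\cdot))_j$. Then
$$\mu(x)=\mathbf k(x)^\top\Gamma^{-1}(L_jf)_j,\qquad\sigma^2(x)=1-\mathbf k(x)^\top\Gamma^{-1}\mathbf k(x).\tag{3}$$
Equivalently, $\mu$ is the minimum-norm interpolant, and $\sigma(x)$ is the distance from $k(x,\cdot)$ to the span of the representers. Thus $\sigma\le1$, and $\sigma$ is $C$-Lipschitz and vanishes at the data. Testing against a bump gives $\sigma(x)\ge cr^\nu$ if $B(x,r)$ contains no data.

### A.2 Producing a False Derivative

Fix an interior point $z$ and $b\in\mathbb R$. Define a curve and $p+1$ functionals by
$$\gamma(\xi)=z+\xi e_2-\tfrac b2\xi^2e_1,\qquad L_ju=\frac{(u\circ\gamma)^{(j)}(0)}{j!}\quad(0\le j<p),\qquad L_pu=\partial_1u(z).$$

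**Lemma 7.** *There are advisors $S_i$ with $p+1$ points, converging to $z$ as $i\to\infty$, and bases $L^i_0,\dots,L^i_p$ of the spans of their evaluation functionals, such that:*

*(a) $\|L^i_j-L_j\|_*\to0$ for each $j$, uniformly in $f$;*

*(b) $|L^i_jf|\le C_b\|f\|_{\mathcal B}$ for $j<p$;*

*(c) $A_i:=L^i_pf\to+\infty$ in probability.*

*Proof.* For a step $\ell>0$ let
$$D_\xi u=\sum_{j=0}^p(-1)^j\binom pj u(\gamma(\xi+j\ell)).$$

*Step 1 (asymptotic independence).* Fix $\xi$ and let $\ell\to0$. Continuity of $k$ gives $\|D_\xi\|_*\to0$. For every nonzero $u\in C_c^\infty$,
$$\liminf_{\ell\to0}\ \ell^{-p}\|D_\xi\|_*\ \ge\ |(u\circ\gamma)^{(p)}(\xi)|/\|u\|_H .$$
The functional on the right evaluates a differential operator with leading term $(\gamma'(\xi)\cdot\nabla)^p$. Its squared symbol times the spectral density is at least a multiple of $|\omega|^{2p-2\nu-d}$ for large $\omega$ in an open cone. This is not integrable, because $p\ge\nu$. The functional is therefore unbounded in the $H$-norm, and $\ell^{-p}\|D_\xi\|_*\to\infty$.

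For fixed $\xi\ne\xi'$, smoothness of $k$ off the diagonal gives $\mathrm{Cov}(D_\xi f,D_{\xi'}f)=O(\ell^{2p})$. Hence, at finitely many distinct sites, the standard normal variables $Z_\xi=D_\xi f/\|D_\xi\|_*$ converge in law to independent ones.

*Step 2 (the design).* Fix $i$ distinct sites in $(0,1/i)$ and put $M_i=\sqrt{\log i}$. The maximum of $i$ independent standard normals exceeds $M_i$ with probability tending to one. By Step 1 we can choose $\ell=\ell_i\le1/i$ so that $\|D_\xi\|_*\le1/i$ at all these sites and $\mathbb P(\max_\xi Z_\xi\ge M_i)\to1$.

The advisor takes the site $\xi$ that maximizes $Z_\xi$, sets $h=\sqrt{M_i}\,\|D_\xi\|_*\le\sqrt{M_i}/i$, and returns
$$S_i=\{\gamma(\xi)+he_1,\ \gamma(\xi+\ell),\ \dots,\ \gamma(\xi+p\ell)\}.$$
These points are distinct, and they lie in $\mathcal X$ for large $i$.

*Step 3 (the basis).* For $j<p$, let $L^i_ju$ be the divided difference of $u\circ\gamma$ at $\xi+\ell,\dots,\xi+(j+1)\ell$. Let
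$$L^i_pu=\frac{u(\gamma(\xi)+he_1)-u(\gamma(\xi))}h+\frac{D_\xi u}h .$$
The value at $\gamma(\xi)$ cancels, so these functionals form a triangular basis for the evaluations on $S_i$.

By the mean value theorem and Hölder continuity, the divided differences converge to $L_0,\dots,L_{p-1}$ in the dual norm of $\mathcal B$. The first quotient converges to $L_p$ in the same norm. This gives (b). Together with (F1) and $\|D_\xi/h\|_*=M_i^{-1/2}$, it gives (a). Finally, $D_\xi f/h=Z_\xi/\sqrt{M_i}\ge\sqrt{M_i}$ with probability tending to one, which gives (c). □

For a finite set $W\not\ni z$, let $g_W$ be the minimum-norm element of $H$ with
$$L_pg_W=1,\qquad L_jg_W=0\ \ (j<p),\qquad g_W|_W=0 .$$

**Lemma 8 (Limit of the posterior mean).** *Let $W\subset\mathcal X\setminus\{z\}$ be a random finite set that does not depend on $i$. The posterior mean computed from $S_i\cup W$ satisfies $\|\mu/A_i-g_W\|_H\to0$ in probability.*

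*Proof.* The functionals $L_0,\dots,L_{p-1}$ have distinct orders, with leading terms proportional to $\partial_2^j$. They are linearly independent of each other, of $\partial_1$ at $z$, and of the evaluations on $W$. So the limiting Gram matrix is invertible.

Apply (3) in the basis of Lemma 7, extended by the evaluations on $W$. The representers and the inverse Gram matrix converge by (a). By (b) and (c), the data vector divided by $A_i$ converges in probability to the unit vector belonging to $L_p$. The limit of (3) is the formula for $g_W$. □

### A.3 Consequences for the Search

*Proof of Theorem 2.* Take $b=0$ and let $z$ be the center of $\mathcal X$. The advisor uses $S_i$ and draws any remaining points uniformly. Let $W_{n_0}$ be the set of all uniform warm-start points, and define
$$\bar x_t=\arg\min_{x\in\mathcal C_t}g_{W_{t-1}}(x),\qquad W_t=W_{t-1}\cup\{\bar x_t\}.$$
This sequence depends on neither $f$ nor $i$.

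Each $g_W$ is a finite combination of kernel sections and their derivatives. It is therefore real-analytic on $\mathbb R^d\setminus(W\cup\{z\})$, which is connected. It is not constant there, since it is $C^1$ and $\partial_1g_W(z)=1$. All its level sets thus have measure zero. Almost surely, the values of $g_{W_{t-1}}$ on $\mathcal C_t$ are distinct and nonzero.

We show by induction on $t$ that the run follows $\bar x$ through round $t$ with probability tending to one as $i\to\infty$. Assume this through round $t-1$, and divide the scores in (1) by $A_i$. The exploration bonus and the tie-break tend to zero. Lemma 8 gives $\mu_{t-1}/A_i\to g_{W_{t-1}}$. This completes the step if predictions are silent or $m<5$.

Otherwise predictions are exact. Then $\Delta_{t-1}/A_i\to-g_{W_{t-1}}$, and both $a_s/A_i$ and $r_s/A_i$ tend to $-g_{W_{s-1}}(\bar x_s)\ne0$. By (2), $\hat\theta\to\vartheta=m/(m+4)<1$, and $c_{t-1}/A_i$ tends to a finite limit $\bar c$. The scaled score of $x$ therefore tends to $\psi(g_{W_{t-1}}(x))$, where
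$$\psi(y)=y-\mathrm{clip}(\vartheta y,\pm\bar c).$$
This function is strictly increasing, so the unique limiting minimizer is again $\bar x_t$. Taking $i$ large finishes the proof. □

*Proof of Theorem 3.* Fix an interior point $z$, and write $y=x-z$ and $r=|y|$. Choose the unit of length so that $k(x,z)=(1+r+r^2/3)e^{-r}$. Differentiation gives
$$-3\,\partial_1k=y_1(1+r)e^{-r},\qquad k+3\,\partial_2^2k=(y_2^2+r^2/3)e^{-r}.$$
The conditions defining $g=g_\emptyset$ are $g=\partial_2g=0$, $\partial_1g=1$ and $\partial_2^2g=b$ at $z$. The function
$$g(x)=\Big[y_1(1+r)+\frac b8\,(3y_2^2+r^2)\Big]e^{-r}$$
satisfies them and lies in the span of the representers. It is therefore the minimum-norm solution. For $b>8$ it is positive wherever $r>r_b:=8/(b-8)$.

Almost surely $z$ is neither a uniform candidate nor a minimizer, because $\nabla f(z)\ne0$. Take $b$ large. With probability as close to one as we wish, no such candidate in the first $T$ rounds then lies within $r_b$ of $z$.

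By the implicit function theorem, $g$ has infinitely many zeros near $z$. Fix $T$ distinct zeros in $\mathcal X\cap B(z,r_b)\setminus\{z\}$ as the proposals. If $W$ consists of proposals, then $g_W=g$.

Suppose the learner has selected only proposals so far. By Lemma 8, $\mu_{t-1}/A_i$ tends to zero at the new proposal and to a positive number at every other candidate. Also $r_s/A_i\to0$ for every earlier record. A shrunk least-squares coefficient fits at least as well as zero, so $c_{t-1}^2\le\frac4m\sum r_s^2$ for any predictions. Thus $q_{t-1}/A_i\to0$. By induction, with limiting probability as close to one as we wish, every query is the current proposal.

It remains to choose $z$. By (F2), some finite interior grid and some $r_0>0$ have the following property with probability at least $1-\epsilon/2$: within $r_0$ of the grid point where $f$ is largest, $f\ge\max f-\epsilon$. Carry out the construction at every grid point, with $r_b<r_0$, with $S_i\subset B(z,r_0)$ disjoint from the proposals, and with total failure probability at most $\epsilon/2$. The advisor uses the construction at the grid point where $f$ is largest. □

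*Proof of Remark 6.* For each $i$, the coefficients of the $L^i_j$ take finitely many values. Let the noise on $S_i$ tend to zero so quickly that its contribution to every $L^i_j$ vanishes. Let the noise variance elsewhere tend to $\sigma_\varepsilon^2\ge0$.

The proof of Lemma 8 still applies, with $\sigma_\varepsilon^2$ added to the limiting Gram matrix at the diagonal entries belonging to $W$. If $\sigma_\varepsilon>0$, the limit $g_W$ minimizes $\|g\|_H^2+\sigma_\varepsilon^{-2}\sum_{w\in W}g(w)^2$ under the same conditions at $z$. It remains analytic off a finite set and nonconstant. It still equals $g_\emptyset$ when $g_\emptyset|_W=0$. The noise in the records vanishes after division by $A_i$, as does CaliBO's subtraction of the noise variance in $c_{t-1}$. Both proofs go through. □

### A.4 Spread Designs Have Small Covers

From here on, designs are $\rho$-spread, with $\rho\le1$ without loss of generality, and predictions are silent. For an ordered design $S$, let $v_1^S,\dots,v_n^S$ be the Gram–Schmidt orthonormalization of its evaluation functionals in $\|\cdot\|_*$.

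**Lemma 9.** *We have $\|v_j^S\|_{\mathcal B^*}\le C$. For each $\epsilon\in(0,1/2)$ there is a deterministic family of at most $\epsilon^{-C}$ designs such that every $S$ has a member $S'$ with $\max_j\|v_j^S-v_j^{S'}\|_{\mathcal B^*}\le\epsilon$.*

*Proof.* We use the following result (Kergin, 1980; Micchelli, 1980). For nodes $G=(s_0,\dots,s_l)$ in a convex set and $u\in C^l$, the polynomial
$$K_Gu(x)=\sum_{j=0}^l\int_{\Sigma_j}D^ju\Big(\sum_{i=0}^j\lambda_is_i\Big)(x-s_0,\dots,x-s_{j-1})\,d\lambda$$
has degree at most $l$ and agrees with $u$ at the nodes. Here $\Sigma_j$ is the standard simplex, with uniform measure of mass $1/j!$.

Let $\Pi$ be the space of polynomials of degree below $p$, with any fixed norm. For $l\le p-1$, the formula shows that $K_G:\mathcal B\to\Pi$ has norm at most $C$. It also shows that $K_G$ is $\alpha$-Hölder in the nodes, in operator norm.

Join two points of $S$ if their distance is below $\rho/p$. Each connected component $G$ has at most $p$ points, since a connected set of $p+1$ points would have diameter below $\rho$. Mollify the indicator of the $\rho/(2p)$-neighborhood of $G$ at scale $\rho/(4p)$. This gives a cutoff $\chi_G$ that equals one on $G$ and zero on $S\setminus G$, with $\|\chi_GP\|_H\le C\|P\|$ for $P\in\Pi$.

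Let $v$ be a combination of evaluations on $S$ with $\|v\|_*=1$, and put $\phi_G(P)=v(\chi_GP)$. Then $\|\phi_G\|_{\Pi^*}\le C$. Since $K_G$ interpolates on $G$,
$$v=\sum_G\phi_G\circ K_G .$$
This proves the first claim.

Given the partition of the indices into components, the basis $(v^S_j)$ is therefore an $\alpha$-Hölder function, with values in $(\mathcal B^*)^n$, of the nodes and the functionals $\phi_G$. These parameters range over a bounded subset of a Euclidean space of fixed dimension. For each of the finitely many partitions, cut that set into cubes of side $c\epsilon^{1/\alpha}$. Keep one design from each occupied cube. □

### A.5 From Fixed to Informed Designs

In this subsection $\tau$ is a sufficiently large integer, and the schedule is arbitrary subject to $\max_{t\le\tau}\beta_t\le\tau$. The constants do not depend on the schedule. Primes denote the run started from $S'$, with the same $f$ and the same learner randomness.

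**Lemma 10 (Coupling).** *There is a deterministic family of at most $\tau^{C_1}$ designs with the following property. For every advisor, with probability at least $1-C/\tau$, some member $S'$ produces the same queries in rounds $n_0<t\le\tau$, and*
$$\|\mu_t-\mu'_t\|_H\le\tau^{-5\nu},\qquad\sup_{\mathcal X}|\sigma_t-\sigma'_t|\le\tau^{-5\nu}\qquad(n_0\le t\le\tau).$$
*On the same event, $\sigma_{t-1}\ge\tau^{-5\nu}$ on $\mathcal C_t$ for $n_0<t\le\tau$.*

*Proof.* At most $C\tau^3$ uniform points are drawn through round $\tau$, independently of $S$. Since $d\ge2$, a union bound shows that with probability $1-C\tau^{-2}$ they are at distance at least $\tau^{-4}$ from each other and from $S$. By (F2) we may also assume $\|f\|_{\mathcal B}\le\tau$. Work on this event. The last claim follows from (F3).

Let $W$ be any set of at most $\tau$ of these points, and consider
$$L=\sum_j\lambda_jv_j^S+\sum_{w\in W}\lambda_w\,\mathrm{ev}_w ,$$
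where $\mathrm{ev}_w$ is evaluation at $w$. Testing against a bump at $w$ gives $|\lambda_w|\le C\tau^{4\nu}\|L\|_*$. Orthonormality then gives $(\sum_j\lambda_j^2)^{1/2}\le\|L\|_*+\sum_w|\lambda_w|$. So the Gram matrix of this basis satisfies $\|\Gamma^{-1}\|\le\tau^C$.

Take $S'$ from Lemma 9. Replacing $S$ by $S'$ changes each representer and each entry of $\Gamma$ by at most $C\epsilon$. It changes each datum by at most $\tau\epsilon$. Suppose $\epsilon$ is below a suitable negative power of $\tau$. Then (3) and the identity $\Gamma^{-1}-\Gamma'^{-1}=\Gamma^{-1}(\Gamma'-\Gamma)\Gamma'^{-1}$ show that $\mu$, in $H$, and $\sigma^2$ change by at most $\tau^C\epsilon$. Hence $\sigma$ and the scores change by at most $e:=\tau^C\sqrt\epsilon$.

Condition the original run on its history and on the pool of round $t$. The tie-breaks have density $t^\kappa$, so some two scores lie within $2e$ of each other with probability at most $4e\,t^\kappa|\mathcal C_t|^2$. If this happens in no round, the two runs agree by induction. Taking $\epsilon$ to be a sufficiently high fixed power of $1/\tau$ gives all the claims. □

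Write $\|u\|_{\mathrm{Lip}}$ for the larger of $\sup_{\mathcal X}|u|$ and the Lipschitz constant of $u$ on $\mathcal X$.

**Lemma 11 (Bounds for every advisor).** *There is a constant $C_2$ such that, for every advisor, each of the following holds with probability at least $1-C/\tau$.*

*(a) $\|\mu_t\|_{\mathrm{Lip}}\le C_2\sqrt{\log\tau}$ for $n_0\le t\le\tau$.*

*(b) $|f-\mu_{t-1}|\le C_2\sqrt{\log\tau}\,\sigma_{t-1}$ on $\mathcal C_t$ for $n_0<t\le\tau$.*

*(c) For given $x\in\mathcal X$, $s\in[n_0,\tau]$ and $\eta\ge2/\tau$, every $t\in[s,\tau]$ with $\sigma_s^2(x)-\sigma_t^2(x)\le\eta$ satisfies*
$$\mu_t(x)-\mu_s(x)\le C_2\sqrt{\eta\log\tau}+2 .$$

*Proof.* Fix a deterministic design $S'$. Let $\mathcal F_t$ be generated by all the learner's randomness and the first $t$ values of the primed run. Each query $x_t$ of that run is $\mathcal F_{t-1}$-measurable, so $\mu'_t$ and $\sigma'_t$ describe the true conditional law of $f$. We obtain three bounds for $y>0$.

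First, conditional Jensen and (F2) give $\mathbb E\exp(c\|\mu'_t\|^2_{\mathrm{Lip}})\le C$. Hence $\mathbb P(\|\mu'_t\|_{\mathrm{Lip}}>y)\le Ce^{-cy^2}$.

Second, a given candidate satisfies $|f-\mu'_{t-1}|>y\sigma'_{t-1}$ with probability at most $2e^{-y^2/2}$.

Third, given $\mathcal F_{t-1}$, the increment $\mu'_t(x)-\mu'_{t-1}(x)$ is centered Gaussian with variance $\sigma'^2_{t-1}(x)-\sigma'^2_t(x)$. Therefore
$$\exp\Big(\lambda\big(\mu'_t(x)-\mu'_s(x)\big)-\tfrac{\lambda^2}2\big(\sigma'^2_s(x)-\sigma'^2_t(x)\big)\Big),\qquad t\ge s,$$
is a martingale. Apply Ville's inequality with $\lambda=y/(2\sqrt\eta)$. The probability that the mean rises by $y\sqrt\eta$ while the variance has fallen by at most $2\eta$ is at most $e^{-y^2/4}$.

Take $y$ to be a large constant times $\sqrt{\log\tau}$. Apply a union bound over rounds, candidates and the $\tau^{C_1}$ designs, and transfer the conclusions with Lemma 10. Part (a) follows from (F1). For (b), use $\sigma_{t-1}\ge\tau^{-5\nu}$ to obtain $|f-\mu_{t-1}|\le(2y+1)\sigma_{t-1}$. For (c), the variance drops in the two runs differ by at most $4\tau^{-5\nu}\le\eta$, and the mean increments differ by at most $2$. □

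*Proof of Corollary 5.* (i) Put $\tau(t)=\lceil Kt^2/\delta\rceil$ and $\beta_t=C_2^2\log\tau(t)$. For large $K$ and $\tau=\tau(t)$, every $s\le\tau$ has $\beta_s\le C_2^2\log(2\tau^3)\le\tau$. So Lemma 11(b) applies and covers round $t$. The total failure probability is at most $\sum_tC\delta/(Kt^2)\le\delta$.

(ii) In the proof of Theorem 2, $\mu_{n_0}(x)/A_i$ has a nonzero limit at every candidate of the first pool. Thus $|f(x)-\mu_{n_0}(x)|\to\infty$ in probability, while $\sigma_{n_0}\le1$. □

### A.6 Regret Under the Original Schedule

We return to CaliBO's schedule, and constants may now depend on $\delta$. The constant $C_2$ may be too large for that schedule, so optimism is not available. Instead we find a period in which little is learned about an unvisited point. The advisor cannot bias the mean there enough to prevent a visit.

**Lemma 12 (Every ball is visited).** *For $x\in\mathcal X$, $r\in(0,1)$ and $\epsilon>0$, there is $t^*$ such that, for every advisor, with probability at least $1-\epsilon$ some point of $B(x,r)$ is evaluated by round $t^*$.*

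*Proof.* By (F3) and $\beta_t\ge c\log t$, there is $c_r>0$ such that, while the ball is unvisited,
$$\sqrt{\beta_t}\,\sigma_{t-1}(x)\ge3c_r\sqrt{\log\tau}\qquad\text{for }\tau/2<t\le\tau\text{ and large }\tau.\tag{4}$$
Choose an integer $J\ge2$ with $2C_2/\sqrt J\le c_r/2$. For a large integer $\tau_0$, put $\tau_j=\tau_{j-1}^J$ for $1\le j\le J$. Consider the following events.

1. Lemma 11(a) holds at each $\tau_j$, $0\le j\le J$.
2. Lemma 11(c) holds with $(s,\tau,\eta)=(\tau_{j-1},\tau_j,1/J)$ for each $j\ge1$.
3. For each $j\ge1$, every pool in rounds $(\tau_j/2,\tau_j]$ has a point within $\tau_j^{-1/d}$ of $x$.
4. $\sup_{\mathcal X}|f|<c_r\sqrt{\log\tau_0}$.

The third event fails with probability at most $\sum_j\tau_je^{-c\tau_j}$. So for large $\tau_0$, all four hold with probability at least $1-\epsilon$, uniformly over advisors. Suppose they hold and the ball is unvisited at time $t^*=\tau_J$.

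The variance at $x$ is nonincreasing and lies in $[0,1]$. Hence some $j$ has $\sigma^2_{\tau_{j-1}}(x)-\sigma^2_{\tau_j}(x)\le1/J$. Put $\tau=\tau_j$. Since $\log\tau_{j-1}=(\log\tau)/J$, the first two events give
$$\mu_t(x)\le2C_2\sqrt{(\log\tau)/J}+2\le c_r\sqrt{\log\tau}\qquad(\tau_{j-1}\le t\le\tau).$$
By (4), $\mathrm{LCB}_t(x)\le-2c_r\sqrt{\log\tau}$ for $\tau/2<t\le\tau$. In these rounds $\mathrm{LCB}_t$ is $C\sqrt{\log\tau}$-Lipschitz. The third event and (1) therefore give
$$\mathrm{LCB}_t(x_t)\le-2c_r\sqrt{\log\tau}+o(1)\qquad(\tau/2<t\le\tau),$$
where $o(1)$ is deterministic and vanishes as $\tau_0\to\infty$.

By the pigeonhole principle, two of these queries, $x_s$ and $x_t$ with $s<t$, lie within $C\tau^{-1/d}$ of each other. Since $\mathrm{LCB}_t(x_s)=f(x_s)$, the fourth event gives
$$\mathrm{LCB}_t(x_t)\ge f(x_s)-o(1)\ge-c_r\sqrt{\log\tau}-o(1).$$
For large $\tau_0$ the last two displays contradict each other. □

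*Proof of Theorem 4.* Fix $\epsilon\in(0,1)$. Apply Lemma 12 to a finite cover of $\mathcal X$ by small balls, and use (F2). This gives a time $t^*$, the same for all advisors, such that the best point $x^\circ$ evaluated by then has $f(x^\circ)\le\min f+\epsilon$ with probability at least $1-\epsilon$.

Let $T\ge t^*/\epsilon$ and $\Lambda=C\sqrt{\log T}$. Two further events have probability tending to one as $T\to\infty$, uniformly over advisors. First, $f$ and every $\mathrm{LCB}_t$ with $t\le T$ are $\Lambda$-Lipschitz, by (F2) and Lemma 11(a). Second, every pool in rounds $(\epsilon T,T]$ has a point within $T^{-1/d}$ of $x^\circ$, because those pools are independent of $x^\circ$.

Let $d_t$ be the distance from $x_t$ to the earlier evaluations. At evaluated points, $\mathrm{LCB}_t=f$. On these events, for $\epsilon T<t\le T$,
$$f(x_t)\le\mathrm{LCB}_t(x_t)+2\Lambda d_t\le f(x^\circ)+\Lambda T^{-1/d}+t^{-\kappa}+2\Lambda d_t .$$
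The queries with $d_t>r$ are $r$-separated, so there are at most $Cr^{-d}$ of them. Therefore
$$\sum_{t\le T}d_t\le\int_0^{\sqrt d}\min\{T,Cr^{-d}\}\,dr\le CT^{1-1/d}.$$

These rounds contribute at most $\epsilon T+o(T)$ to the regret. The first $\epsilon T$ rounds contribute at most $C\epsilon T$ in expectation. By Cauchy–Schwarz and (F2), the exceptional events contribute at most $CT\sqrt{\epsilon+o(1)}$. Hence $\limsup_T\sup\mathbb ER_T/T\le C\sqrt\epsilon$, and $\epsilon$ is arbitrary. □

*Proof of Theorem 1.* If $n\le p$, every design is $\rho$-spread and Theorem 4 applies.

If $n\ge p+1$, use the advisor of Theorem 2. Independence gives $\mathbb Ef(\bar x_t)=0$. Cauchy–Schwarz gives $\mathbb E|f(x_t)-f(\bar x_t)|\le C\sqrt\epsilon$. So
$$\mathcal R_T(n)\ge(T-n_0)\big(\mathbb E[-\min f]-C\sqrt\epsilon\big)$$
for every $\epsilon>0$, which proves the claim. □
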